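# Completion of All Minimal Models for Clauses over Strings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim's superposition calculus for variable-free clauses over strings is refutationally complete, and it decides word problems for finitely saturated sets of conditional equations. This paper proves a stronger completeness theorem for three of its five inference rules. Clauses are treated as sets, and a new redundancy criterion admits Kim's contraction rules. For any total reduction ordering, the limit of a fair derivation contains, among its literals, the canonical rewriting system of every minimal model of the input. It also proves every positive consequence by case distinction and bounded rewriting. Refutational completeness is the case of the empty clause. On a finite input, fair derivations that use only the three rules, simplification and deletion, and skip conclusions already proved, halt if and only if all these canonical systems are finite. For the length-lexicographic ordering, the word problem for finite saturated sets, Horn or not, is decidable and PSPACE-complete.

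## 1 Introduction

The completion of equations over strings is well understood. For a total reduction ordering, a fair run produces the canonical rewriting system of the given equations in the limit. With interreduction, it halts exactly when that system is finite [8, 10, 15].

Kim [12] extended the inferences of completion to clauses over strings. The main theorem of [12] says that a fair derivation produces the empty clause if and only if the input is unsatisfiable. For a satisfiable input, its proof constructs one model. The accompanying decision procedure for word problems is confined to conditional equations, which have a least model.

A non-Horn set may have several minimal models, and its consequences depend on all of them. Consider $ab\approx c$ and $bb\approx b\vee bb\approx\lambda$, where $\lambda$ is the empty string. There are two minimal models, with canonical systems
$$\{ab\to c,\ bb\to b,\ cb\to c\}\quad\text{and}\quad\{ab\to c,\ bb\to\lambda,\ cb\to a\}.$$
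The equation $cbb\approx c$ holds in both, although it does not follow from the unit clause.

This paper shows that saturation completes all minimal models simultaneously, without splitting any clause. It uses Superposition, Rewrite and Equality Resolution. The Paramodulation and Factoring rules of [12] are dropped, apart from the merging of repeated literals. The results are as follows.

1. For any set of clauses and any total reduction ordering, every canonical rule of every minimal model occurs in the limit of every fair derivation. Every positive consequence eventually has a proof by case distinction that uses no string greater than its own strings (Theorem 13).
2. For a finite input, fair *economical* derivations (Definition 16) halt if and only if every minimal model has a finite canonical system. Otherwise, no finite clause set proves exactly the positive consequences in this way (Theorem 17).
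3. For the length-lexicographic ordering, entailment of a positive clause by a finite saturated set is PSPACE-complete, and it is coNP-complete for length-reducing rules (Theorem 18). The complexity analysis was left open in [12].

Our redundancy criterion covers the three contraction rules of [12], but not every deletion permitted by the abstract criterion given there. This is unavoidable: with those deletions, a finite saturation can have an undecidable word problem (Example 2). If only refutations are wanted, the three rules suffice with those deletions too (Theorem 15).

The main proof replaces the usual inductive model construction by a minimality argument. We interpret positive clauses in sets of equations that are closed only under a bounded form of equational reasoning. Saturation forces each minimal such set to be a congruence and a model.

## 2 Preliminaries

Terminology follows [5, 12]. Let $\Sigma$ be a finite alphabet. We fix a *total reduction ordering* $\succ$, that is, a well-ordering of $\Sigma^*$ such that $u\succ v$ implies $xuy\succ xvy$. The length-lexicographic ordering is an example. Every letter is greater than $\lambda$, since otherwise its powers would descend forever. Hence a string is greater than its proper factors.

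We also fix a nonempty set $W\subseteq\Sigma^*$ that contains, with each string, all smaller strings. All strings in equations and rewrite steps are taken from $W$. The main case is $W=\Sigma^*$, and another choice is needed only in Corollary 14.

An *equation* $s\approx t$ is an unordered pair of strings. It is *trivial* if $s=t$. An equation $l\approx r$ with $l\succ r$ is identified with the rule $l\to r$. Equations are compared by their greater sides first and then by their smaller sides.

A *clause* is a finite set of literals $s\approx t$ and $s\not\approx t$. It is *positive* if it has no negative literal, so the empty clause $\square$ is positive. When a premise is written $C\vee L$, it is understood that $L\notin C$. Clauses are compared first by their sets of negated equations and then by their sets of unnegated equations, using the multiset extension in both cases. These orderings are well-orderings and are all denoted by $\succ$. Positive clauses are smaller than all other clauses.

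A *congruence* is an equivalence relation $\theta$ on $W$ such that $u\,\theta\,v$ implies $xuy\,\theta\,xvy$ whenever both strings lie in $W$. We view it as a set of equations. It satisfies a clause if it contains an unnegated equation of the clause or omits a negated one. A *model* of a clause set $S$ is a congruence satisfying all its clauses, and $S\models C$ means that every model of $S$ satisfies $C$. *Minimal* models are minimal under inclusion.

For $W=\Sigma^*$, this gives the same satisfiable sets and the same positive consequences as [12]. An interpretation there is a left congruence $I$. A negative literal $s\not\approx t$ holds if $(s,t)\notin I$, and a positive literal holds if $(sy,ty)\in I$ for all $y$. The pairs with the latter property form a congruence contained in $I$. It satisfies the same positive literals as $I$ and every negative literal that $I$ satisfies. Conversely, each congruence is such an interpretation.

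**Lemma 1.** *Every model of $S$ contains a minimal model. Every minimal model is generated by equations occurring unnegated in $S$. In particular, a finite set has finitely many minimal models.*

*Proof.* On the finitely many equations of a given clause, the intersection of a chain of models agrees with some member of the chain. It is therefore a model, and Zorn's lemma applies. If $\theta$ is a model, the unnegated equations of $S$ that lie in $\theta$ generate a model contained in $\theta$. ∎

A set of rules is *convergent* if every string has exactly one normal form. The congruence it generates then relates the strings with equal normal forms.

Given a congruence $\theta$, let $\hat u$ be the least string in the class of $u$. The *canonical system* $R_\theta$ consists of the rules $l\to\hat l$ such that $l\ne\hat l$ and $v=\hat v$ for each proper factor $v$ of $l$. The following facts are classical [5, 10].

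**Lemma 2.** *(i) $R_\theta$ is convergent, and the normal form of $u$ is $\hat u$.*

*(ii) Let $R$ be convergent and generate $\theta$. Then each left-hand side of $R_\theta$ is a left-hand side of $R$. If the right-hand sides of $R$ are irreducible, then $R_\theta\subseteq R$.*

*Proof.* (i) Rewriting decreases a string within its class. If $u\neq\hat u$, a shortest factor $l$ of $u$ with $l\ne\hat l$ is a left-hand side, so $u$ is reducible.

(ii) The string $\hat u$ is $R$-irreducible, so it is the $R$-normal form of $u$. A left-hand side $l$ of $R_\theta$ is thus $R$-reducible, while its proper factors are not. Hence $R$ has a rule $l\to r$, and $r=\hat l$ if $r$ is irreducible. ∎

Thus $R_\theta$ is finite if and only if $\theta$ has a finite convergent presentation oriented by $\succ$.

## 3 Superposition with Three Rules

### 3.1 Inference Rules

A fixed selection function chooses one negative literal in each non-positive clause. The symbol $\bowtie$ stands for $\approx$ or $\not\approx$. The system $\mathfrak T$ consists of the following rules, taken from [12]. The two premises of a rule may coincide.

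**Superposition:**
$$\frac{C\vee u_1u_2\approx s\qquad D\vee u_2u_3\approx t}{C\vee D\vee u_1t\approx su_3}$$
if (i) both premises are positive, (ii) $u_1,u_2,u_3\ne\lambda$, (iii) $u_1u_2\succ s$ and $u_2u_3\succ t$, and (iv) the *overlap* $u_1u_2u_3$ lies in $W$.

**Rewrite:**
$$\frac{C\vee xly\bowtie s\qquad D\vee l\approx r}{C\vee D\vee xry\bowtie s}$$
if (i) the right premise is positive, (ii) $l\succ r$, and (iii) the left premise is positive or its displayed literal is selected.

**Equality Resolution:**
$$\frac{C\vee s\not\approx s}{C}$$
if the displayed literal is selected.

Rewrite applies to either side of a literal. Each conclusion follows from its premises. For Superposition, this is because $u_1t$ and $su_3$ are both reducts of the overlap.

**Example 1.** Use the length-lexicographic ordering with $a\succ b\succ c$. From 1: $ab\approx c$ and 2: $bb\approx b\vee bb\approx\lambda$ we obtain:

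3: $cb\approx c\vee bb\approx\lambda$ (Superposition of 1 with 2, then rewriting $ab$ by 1)

4: $bb\approx b\vee cb\approx a$ (Superposition of 1 with 2)

5: $cb\approx c\vee cb\approx a$ (Superposition of 1 with 3)

A set of equations that meets all five clauses contains one of the two canonical systems shown in the introduction.

### 3.2 Covering Properties

**Definition 3.** A set $B$ of equations *covers* $e=(s\approx t)$, where $s\succeq t$, if there is a chain $s=w_0,w_1,\dots,w_k=t$ with $k\ge0$ such that

- $w_i\preceq s$ for all $i$, and
- each step replaces a factor using, in either direction, an equation $f\in B$ with $f\preceq e$.

We write $[B]$ for the set of equations covered by $B$. A set $P$ is *closed* if $[P]=P$. The *base* $\beta(P)$ of a closed set consists of the $e\in P$ that are not covered by $P\setminus\{e\}$.

Trivial equations belong to every closed set and to no base. A closed set need not be transitive.

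**Lemma 4.** *(i) The map $B\mapsto[B]$ is a closure operator. Intersections of closed sets are closed, and congruences are closed.*

*(ii) Suppose that $f\prec e$ and that rewriting a side of $e$ once by $f$ gives $g$. Then $g\prec e$, and $\{f,g\}$ covers $e$.*

*(iii) If $P$ is closed, then $[\beta(P)]=P$, and $P\setminus\{e\}$ is closed for each $e\in\beta(P)$.*

*(iv) If $\theta$ is a congruence, then $\beta(\theta)=R_\theta$. In particular, $[R_\theta]=\theta$.*

*Proof.* (i) The map is monotone, and $B\subseteq[B]$. Suppose that $[B]$ covers $e$. A step of the chain between $xly$ and $xry$ uses some $f=(l\approx r)\in[B]$ with $l\succeq r$ and $f\preceq e$. Replace this step by a $B$-chain for $f$, placed between $x$ and $y$. The new strings are at most $xly$, and the new equations are at most $f$. Hence $B$ covers $e$. The other two claims follow from monotonicity and the definition of a congruence.

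(ii) Let $f=(l\to r)$ and $e=(xly\approx v)$, so that $g=(xry\approx v)\prec e$. Take the chain $xly,\ xry,\ v$.

(iii) An element of $P\setminus\beta(P)$ is covered by smaller elements of $P$. Induction and (i) give $P=[\beta(P)]$. For $e\in\beta(P)$, the set $[P\setminus\{e\}]$ is contained in $P$ and omits $e$.

(iv) Let $s\approx t$ lie in $\theta$, with $s\succ t$, and reduce both sides to $\hat s$ by $R_\theta$. Each rule used either has a left-hand side smaller than $s$, or is $s\to\hat s$, where $\hat s\preceq t$. Thus $R_\theta$ covers every equation of $\theta$, and so $\beta(\theta)\subseteq R_\theta$.

Conversely, let $e=(l\to\hat l)\in R_\theta$. In a chain by which $\theta$ covers $e$, the first step that changes $l$ decreases it, using a rule $f\in\theta$ with $f\preceq e$. The proper factors of $l$ are least in their classes, so $f=(l\to r)$ with $r\succeq\hat l$. Hence $f=e$, and $e\in\beta(\theta)$. ∎

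## 4 Redundancy and Contraction

**Definition 5.** A *frame* of $S$ is a closed set that meets every positive clause of $S$. For a positive clause $C$, we write $S\vdash C$ if every frame of $S$ meets $C$.

Equivalently, $S\vdash C$ if, however one equation is chosen from each positive clause of $S$, the chosen equations cover a literal of $C$. Indeed, the closure of each choice is a frame, and each frame contains such a closure. So $\vdash$ is provability by case distinction and bounded rewriting. For finite $S$ and the length-lexicographic ordering on $\Sigma^*$, it is decidable by exhaustive search.

We use three facts about frames.

- Every model is a frame, so $S\vdash C$ implies $S\models C$.
- The set of all equations is closed, so $S\vdash\square$ if and only if $\square\in S$.
- Clauses are finite, so the intersection of a chain of frames is a frame. Hence every frame contains a minimal frame.

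**Definition 6.** A set $S$ *absorbs* a positive clause $C$ if $S\vdash C$. It absorbs a non-positive clause $C$ if $\{D\in S\mid D\preceq C\}\models C$.

A clause $C$ is *redundant* w.r.t. $S$ if $\{D\in S\mid D\prec C\}$ absorbs it. The set $S$ is *saturated* if it absorbs the conclusion of every inference of $\mathfrak T$ with premises in $S$.

A set absorbs its own members, and it absorbs only consequences.

**Lemma 7.** *If $S$ absorbs every clause of $T$ and $T$ absorbs $C$, then $S$ absorbs $C$.*

*Proof.* Every frame of $S$ is a frame of $T$, which settles the case of positive $C$. Otherwise, let $\theta$ satisfy all clauses of $S$ that are at most $C$. These include all positive clauses of $S$. So $\theta$ is a frame of $S$ and satisfies the positive clauses of $T$. It satisfies each non-positive $D\in T$ with $D\preceq C$, because $S$ absorbs $D$. Therefore it satisfies $C$. ∎

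The *contraction rules* are as follows.

**Simplification:** replace $C\vee xly\bowtie v$ by $C\vee xry\bowtie v$ in the presence of a positive clause $D\vee l\approx r$, if (i) $D\subseteq C$, (ii) $l\succ r$, and (iii) $(l\approx r)\prec(xly\approx v)$ whenever $\bowtie$ is $\approx$.

**Subsumption:** delete $C'$ in the presence of a clause $C\subsetneq C'$.

**Tautology:** delete $C\vee s\approx s$.

The Simplification rule of [12] has $D$ empty and $x\neq\lambda$, so it is a special case.

**Lemma 8.** *A clause removed by a contraction rule is redundant w.r.t. the resulting set. The clause added by Simplification follows from the given clauses and is smaller than the one it replaces.*

*Proof.* Subsumption and Tautology are immediate, as is the second assertion. In Simplification, the clause $D\vee l\approx r$ is also smaller than the removed clause. This is automatic if the latter is non-positive, and otherwise follows from (i) and (iii). The two smaller clauses entail the removed one, which settles the non-positive case. In the positive case, a frame of these two clauses that misses $C$ contains $l\approx r$ and $xry\approx v$. It then contains $xly\approx v$ by Lemma 4(ii). ∎

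## 5 Completeness

### 5.1 Completeness for Minimal Models

**Lemma 9.** *Let $P$ be a minimal frame of a saturated set $S$. Then $P$ is a congruence, and for each $e\in R_P$ there is a positive clause $C_e\vee e\in S$ with $C_e\cap P=\emptyset$.*

*Proof.* Put $B=\beta(P)$. For $e\in B$, the set $P\setminus\{e\}$ is closed by Lemma 4(iii), and it is not a frame by minimality. Hence $S$ has a positive clause $C_e\vee e$ with $C_e\cap P=\emptyset$. This has the following consequence.

(†) If Superposition or Rewrite derives $g$ from unit clauses $e,f\in B$, then $g\in P$.

Indeed, the same rule derives $C_e\vee C_f\vee g$ from clauses of $S$. By saturation, $P$ meets this clause, and it can do so only in $g$.

*Step 1: $B$ is reduced.* Suppose that $e,f\in B$, that $f\prec e$, and that $f$ rewrites a side of $e$, giving $g$. By (†) and Lemma 4(ii), $P\setminus\{e\}$ covers $e$, contradicting $e\in B$. Any rule that rewrites the right-hand side of $e$, or a proper factor of its left-hand side, is smaller than $e$. Of two distinct rules with the same left-hand side, one is smaller. Hence all right-hand sides of $B$ are irreducible, and no left-hand side is a factor of the left-hand side of another rule.

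*Step 2: $B$ is convergent.* Otherwise, let $w$ be the least string with two normal forms. It has one-step reducts $w'$ and $w''$ whose unique normal forms differ. The two redexes are not disjoint, since then $w'$ and $w''$ would have a common reduct. By Step 1, neither redex lies within the other. Up to symmetry, we therefore have
$$w=xu_1u_2u_3y,\qquad w'=xsu_3y,\qquad w''=xu_1ty,$$
where $u_1u_2\to s$ and $u_2u_3\to t$ are in $B$ and $u_1,u_2,u_3\ne\lambda$.

By (†), the equation $u_1t\approx su_3$ lies in $P=[B]$. Its sides are thus connected by $B$-steps through strings smaller than $u_1u_2u_3$. Consequently, $w'$ and $w''$ are connected through strings smaller than $w$. All these strings have unique normal forms, and adjacent ones have the same normal form. This is a contradiction.

*Step 3: $P$ is a congruence.* Let $\theta$ be the congruence generated by $B$. Since $\theta$ is closed, $P=[B]\subseteq\theta$. Steps 1 and 2 and Lemma 2(ii) give $R_\theta\subseteq B$, so $\theta=[R_\theta]\subseteq P$. Thus $P=\theta$, and $B=R_P$ by Lemma 4(iv). ∎

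**Lemma 10.** *The minimal frames of a saturated set $S$ are exactly its minimal models. For every positive clause $C$, we have $S\models C$ if and only if $S\vdash C$.*

*Proof.* Let $P$ be a minimal frame. It is a congruence by Lemma 9. Suppose that it is not a model, and let $D$ be the least clause of $S$ that it falsifies. As $P$ is a frame, $D$ is non-positive. Let $s\not\approx t$ be its selected literal, with $s\succeq t$. Then $s\approx t$ lies in $P$.

If $s=t$, apply Equality Resolution. Otherwise, some $f\in R_P$ reduces $s$, and we apply Rewrite with the clause $C_f\vee f$ of Lemma 9. In either case, the conclusion $D'$ is false in $P$. Its set of negated equations is smaller than that of $D$, so $D'\prec D$.

By saturation, $S$ absorbs $D'$. If $D'$ is positive, the frame $P$ meets it. If not, $D'$ follows from clauses of $S$ smaller than $D$, which are true in $P$. Both cases contradict the falsity of $D'$.

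Thus every minimal frame is a model, and it is a minimal model because all models are frames. Conversely, a minimal model contains a minimal frame, which is a model and therefore equals it. Finally, every frame contains a model, so $S\models C$ implies $S\vdash C$ for positive $C$. ∎

**Definition 11.** A *derivation* is a sequence $S_0,S_1,\dots$ of clause sets in which each step is one of the following.

- *Deduction:* $S_{j+1}=S_j\cup\{C\}$, where $S_j\models C$.
- *Deletion:* $S_{j+1}=S_j\setminus\{C\}$, where $C$ is redundant w.r.t. $S_j$.

For a finite derivation, $S_j$ denotes the last set for all later $j$. Put $U=\bigcup_jS_j$, and let $S_\infty=\bigcup_i\bigcap_{j\ge i}S_j$ be the *limit*. The derivation is *fair* if $U$ absorbs the conclusion of every inference of $\mathfrak T$ with premises in $S_\infty$.

By Lemma 8, derivations may use all five inference rules and all three contraction rules of [12], with repeated literals merged. Fairness is required only for $\mathfrak T$. It holds in particular if all conclusions from premises in $S_\infty$ are eventually generated.

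**Lemma 12.** *The limit of a fair derivation is saturated and has the same models as $S_0$.*

*Proof.* We show by induction on $\succ$ that $S_\infty$ absorbs each $C\in U$. This is clear for $C\in S_\infty$. Otherwise, $C$ is deleted at some step, so the smaller clauses of $U$ absorb it. The induction hypothesis and Lemma 7 then apply.

It follows that $S_\infty\models S_0$, and $S_0\models S_\infty$ holds by the definition of Deduction. Saturation follows from fairness and Lemma 7. ∎

**Theorem 13.** *Let $\succ$ be a total reduction ordering, and let $S_0,S_1,\dots$ be a fair derivation from an arbitrary set of clauses.*

*(i) For every minimal model $\theta$ of $S_0$ and every rule $l\to r$ of $R_\theta$, the limit contains a positive clause in which $l\approx r$ is the only literal true in $\theta$.*

*(ii) A positive clause $C$ follows from $S_0$ if and only if $S_j\vdash C$ for all sufficiently large $j$.*

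*(iii) $S_0$ is unsatisfiable if and only if some $S_j$ contains $\square$.*

*Proof.* (i) By Lemmas 12 and 10, $\theta$ is a minimal frame of the saturated set $S_\infty$. Apply Lemma 9.

(ii) One direction is soundness. If $S_0\models C$, then $S_\infty\vdash C$ by Lemmas 12 and 10. Consider the conditions that $P$ is closed, meets the positive clauses of $S_\infty$, and misses $C$. Since chains are finite, these conditions form a set of propositional clauses in the atoms "$e\in P$", and this set is unsatisfiable. By compactness, $T\vdash C$ for some finite $T\subseteq S_\infty$. All sufficiently late $S_j$ contain $T$.

(iii) Take $C=\square$ in (ii). The converse is soundness. ∎

The freedom to choose $W$ gives a quantitative form of (iii). Let $\mathrm{Ax}_n$ consist of the instances of reflexivity, transitivity and monotonicity ($u\approx v\Rightarrow xuy\approx xvy$) in which all strings have length at most $n$.

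**Corollary 14.** *Let $\succ$ be length-lexicographic, and let all strings in $S$ have length at most $n$. Then $S\cup\mathrm{Ax}_n$ is propositionally unsatisfiable if and only if $\mathfrak T$ refutes $S$ using only strings and overlaps of length at most $n$.*

*Proof.* Let $W$ be the set of strings of length at most $n$. The propositional models of $\mathrm{Ax}_n$ are the congruences on $W$. Apply Theorem 13(iii) to a derivation that adds all conclusions and deletes nothing. ∎

### 5.2 Refutational Completeness with Further Deletions

Let $W=\Sigma^*$. We recall the criterion of [12], omitting its end marker. A *$g$-clause* of $C$ is a multiset of literals obtained by appending a string to both sides of each positive literal, independently for each literal. These are evaluated literally in left congruences. They are ordered by the multiset extension $\succ_g$ of the ordering that compares literals by greater side, then by sign (negative is greater), and then by smaller side. The least $g$-clause of $C$ is $C$ itself.

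Call $C$ *$g$-redundant* w.r.t. $S$ if each of its $g$-clauses follows from smaller $g$-clauses of $S$. Call an inference *ordered* if the displayed literal of each positive premise is its greatest literal.

The next theorem adapts the model construction of [2, 3, 17]. Its fairness condition concerns conclusions, whereas that of [12] concerns instances of inferences.

**Theorem 15.** *Let each step of $S_0,S_1,\dots$ add a consequence or delete a $g$-redundant clause. Suppose that the conclusion of every ordered inference of $\mathfrak T$ from $S_\infty$ lies in $U$ or is $g$-redundant w.r.t. $U$. Then $S_0$ is unsatisfiable if and only if $\square\in U$.*

*Proof.* Assume $\square\notin U$. We construct a model. Induction on $\succ_g$ gives:

(∗) If a clause lies in $U$ or is $g$-redundant w.r.t. $U$, then each of its $g$-clauses $G$ follows from $g$-clauses $G'\preceq_gG$ of $S_\infty$.

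Process the positive clauses $C=D\vee l\approx r$ of $S_\infty$ in increasing order, where $l\approx r$ is the greatest literal and $l\succeq r$. Let $R_C$ be the set of rules produced so far. The clause produces $l\to r$ if $l\succ r$, $l$ is $R_C$-irreducible, and no equation of $D$ is joinable by $R_C\cup\{l\to r\}$.

Let $R$ be the set of all produced rules. Later rules have greater left-hand sides. Hence no equation in the part $D$ of a productive clause is $R$-joinable, and no left-hand side of $R$ is a factor of another.

Let $N(u)$ be the normal form reached by always rewriting the rightmost redex. Then $N(xu)=N(xN(u))$, so $I=\{(u,v)\mid N(u)=N(v)\}$ is a left congruence. Let $V$ be the largest initial segment of $\Sigma^*$ on which normal forms are unique. On $V$, the relation $I$ is joinability.

We claim that $I$ satisfies every $g$-clause of $S_\infty$ whose strings lie in $V$. Take the least counterexample. Appending a suffix preserves joinability, so this counterexample is itself a clause $C\in S_\infty$. There are three cases.

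- $C$ has a selected literal $s\not\approx t$ with $s\succeq t$. Then $s$ and $t$ are joinable. Either Equality Resolution applies or $s$ is $R$-reducible.
- $C=D\vee l\approx r$ is positive, written as above, and $l$ is $R_C$-reducible.
- $C$ is positive and $l$ is $R_C$-irreducible. Being false, $C$ has $l\succ r$ and is not productive. So some equation of $D$ is joinable by $R_C\cup\{l\to r\}$ but not by $R_C$. It must be $l\approx t$, with $t\prec r$ and with $r,t$ joinable by $R_C$. Hence $r$ is $R_C$-reducible.

Apply Equality Resolution, or Rewrite the reducible string using the clause that produced the reducing rule. This inference is ordered, and its conclusion is false in $I$. It removes one literal of $C$ and adds only smaller literals, so the conclusion is smaller than $C$. By (∗), this contradicts the choice of $C$ and proves the claim.

Suppose that $V\ne\Sigma^*$, and let $w$ be the least string outside $V$. As in Step 2 of Lemma 9, $w$ contains a proper overlap of two rules whose reducts are not joinable. Superposition of the two productive clauses gives a false clause whose strings are smaller than $w$. This contradicts (∗) and the claim. Thus $R$ is convergent and $I$ is a congruence. By (∗) and the claim, $I$ satisfies $S_0$. The other direction is soundness. ∎

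Neither the ordering restriction nor the further deletions can be allowed in Theorem 13.

**Example 2.** Let $E$ be a finite set of nontrivial equations over $\Gamma$ with an undecidable word problem [16]. Add letters $c$ and $q$, and use a length-lexicographic ordering with $q$ least. Let
$$S=\{ca\approx c\vee q\approx\lambda\mid a\in\Gamma\}\ \cup\ \{q\not\approx\lambda\vee e\mid e\in E\}.$$
Apart from tautologies, the only conclusions of $\mathfrak T$ are the clauses $ca\approx c\vee e\vee\lambda\not\approx\lambda$. Their inferences are not ordered. They are also $g$-redundant: each $g$-clause follows from the corresponding $g$-clauses of the premises, which are smaller because $q$ is the least nonempty string. So either relaxation allows a derivation to stop at $S$.

However, for $u,v\in\Gamma^*$ we have $S\models cu\approx cv$ if and only if $E\models u\approx v$. For one direction, every model of $S$ satisfies either $E$ or all equations $ca\approx c$. For the other, the kernel of the homomorphism onto $\Gamma^*/E$ that erases $c$ and $q$ is a model of $S$. Hence the word problem of $S$ is undecidable.

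## 6 Clausal Completion

We now determine when saturation halts.

**Definition 16.** A derivation is *economical* if it consists of Simplification steps, Deletion steps, and steps that add the conclusion $C$ of an inference of $\mathfrak T$ from the current set $S_j$, subject to two provisos:

- a positive conclusion $C$ is added only if $S_j\not\vdash C$;
- a non-positive conclusion $C$ is added only if it has not occurred before.

Every finite set has a fair economical derivation. Keep the available inferences in a first-in, first-out queue, and perform each one unless a proviso forbids it. A forbidden conclusion is already absorbed by $U$. This procedure is effective for the length-lexicographic ordering on $\Sigma^*$ and a computable selection function.

**Theorem 17.** *For a total reduction ordering and a finite set $S$ of clauses, the following are equivalent.*

*(a) $R_\theta$ is finite for every minimal model $\theta$ of $S$.*

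*(b) Every fair economical derivation from $S$ is finite.*

*(c) Some finite saturated set has the same models as $S$.*

*(d) There is a finite set $T$ such that, for all positive clauses $C$, we have $S\models C$ if and only if $T\vdash C$.*

*Proof.* (a)⇒(b). Let $K$ consist of the positive clauses obtained by choosing one rule from $R_\theta$ for each minimal model $\theta$. If there is no model, then $K=\{\square\}$. By (a) and Lemma 1, $K$ is finite and $S\models K$.

Take a fair economical derivation. By Theorem 13(ii), there is an $n$ such that $S_j\vdash C$ for all $C\in K$ and $j\ge n$. A frame of such an $S_j$ contains some $R_\theta$ entirely, since otherwise choosing a missing rule from each $R_\theta$ gives a clause of $K$ that it misses. The frame therefore contains the model $[R_\theta]=\theta$. It follows that $S_j\vdash C$ for every positive consequence $C$ of $S$.

After step $n$, no inference adds a positive clause. Simplification preserves the signs of literals. So each subsequent Simplification or Deletion that changes the finite set of positive clauses decreases it in the multiset ordering. Hence only finitely many positive clauses occur in the derivation.

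Each non-positive clause outside $S$ arises from a greater non-positive clause by Rewrite, Equality Resolution or Simplification. Any second premise is positive, so each clause has finitely many possible successors. By König's lemma, only finitely many non-positive clauses occur, and each is added by an inference at most once. There is thus a last inference. Every later Simplification or Deletion decreases the current set in the multiset ordering, so the derivation is finite.

(b)⇒(c). Take the last set of a fair economical derivation and use Lemma 12.

(c)⇒(d). This is Lemma 10.

(d)⇒(a). Let $\theta$ be a minimal model and $e\in R_\theta$. Let $A$ be the set of equations that occur unnegated in $S$ and do not lie in $\theta$. By Lemma 1, a model that misses $A$ contains a minimal model generated by equations of $\theta$, and this minimal model must be $\theta$. Hence $S\models A\vee e$, and so $T\vdash A\vee e$.

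By Lemma 4, the set $\theta\setminus\{e\}$ is closed. It misses $A\vee e$, so it is not a frame of $T$. But $\theta$ is a frame of $T$, because the positive clauses of $T$ follow from $S$. Therefore $e$ occurs in $T$. As $T$ is finite, so is $R_\theta$. ∎

If (a) fails, then no fair derivation from $S$ is finite, by Lemma 12.

**Example 3.** Every frame of the five clauses in Example 1 contains the canonical system of a model, and hence that model. So this set absorbs all its positive consequences and is saturated.

The single clause $aba\approx bab\vee cabad\approx cbabd$ is saturated for the same reason. Its first literal covers the second, and the second forms a canonical system by itself. Splitting the clause and completing both cases would not halt, since $aba\approx bab$ has no finite convergent presentation on these generators [11].

**Theorem 18.** *Let $W=\Sigma^*$ and let $\succ$ be length-lexicographic. Given a finite saturated set $S$ and a positive clause $C$, deciding whether $S\models C$ is PSPACE-complete. It is coNP-complete if all nontrivial equations in the positive clauses of $S$ are length-reducing rules. Both lower bounds hold when $C$ is a single equation.*

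*Proof. Upper bounds.* Call a set $B$ of rules occurring in positive clauses of $S$ a *witness* if it is convergent and its congruence satisfies $S$ but not $C$. If $S\not\models C$, then some minimal model $\theta$ falsifies $C$, and $R_\theta$ is a witness by Lemmas 9 and 10. Thus $S\not\models C$ if and only if a witness exists.

Convergence is tested by normalizing the polynomially many critical pairs [5], and clauses are evaluated by normalizing their strings. Rewriting never increases length, so all candidates $B$ can be tested in polynomial space. For length-reducing rules, a witness can be guessed and checked in polynomial time.

*coNP-hardness.* Over the alphabet $\{a,b,c,n,0,1\}$, let $S$ consist of
$$n00\approx1,\quad n01\approx1,\quad n10\approx1,\quad n11\approx0,\qquad ab^ic\approx0\vee ab^ic\approx1\quad(1\le i\le k).$$
There is no Superposition inference, and each conclusion of Rewrite contains a trivial equation or a clause of $S$. So $S$ is saturated.

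Write a NAND formula $\varphi$ with constants in prefix notation, using $n$ for the connective and $ab^ic$ for the $i$th variable. Call this string $w_\varphi$. Each truth assignment chooses one rule from every clause. The chosen system is convergent and reduces $w_\varphi$ to the value of $\varphi$. It generates a model, and every model contains such a system. Hence $S\models w_\varphi\approx1$ if and only if $\varphi$ is a tautology.

*PSPACE-hardness.* This holds already for convergent sets of equations, a result due to Lohrey [14]. We include a short construction.

Take a deterministic linear-space machine for a PSPACE-complete language. Arrange that it has one accepting configuration $v_{\rm acc}$ of each length, which it never leaves. Encode configurations over $\Gamma$ so that the successor map $F$ replaces each letter $y$ with neighbours $x,z$ by $f(x,y,z)$, where a missing neighbour is $\#$. For $y\in\Gamma$ and $x,z\in\Gamma\cup\{\#\}$, let $S$ contain the following rules over new letters:
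$$p_x\,y\to\langle x,y\rangle\,p_y,\qquad p_x\,\#\to q_\#\,\#,\qquad\langle x,y\rangle\,q_z\to q_y\,f(x,y,z),$$
$$\bar0\,q_z\to q_\#\,1,\qquad\bar1\,q_z\to\bar0\,p_\#,\qquad p_\#\,1\to\bar1\,p_\#.$$
They are oriented by a precedence that lists, in decreasing order, the letters $p_x$, the letters $\langle x,y\rangle$, then $\bar1$ and $\bar0$, and then the letters $q_z$. The left-hand sides are distinct and do not overlap, and the right-hand sides are irreducible. So $S$ is convergent and saturated.

The second row decrements a binary counter, and the first row applies $F$ once after each decrement. Therefore $\bar1^mq_\#v\#$ has the normal form $q_\#1^mF^{2^m-1}(v)\#$. Choose $m=O(|v|)$ so that $2^m$ exceeds the number of configurations. The machine accepts from $v$ if and only if $S\models\bar1^mq_\#v\#\approx q_\#1^mv_{\rm acc}\#$. ∎

The restriction to positive $C$ is necessary. The empty set is saturated, but with $E$ as in Example 2, validity of the clauses $\bigvee_{e\in E}\neg e\vee u\approx v$ is undecidable.

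## 7 Related Work

The closest work is Kim's [12], from which the inference rules and the contraction rules are taken or adapted. Its decision procedure concerns conditional equations, as does the later formalization [13]. For unit equations, Theorems 13 and 17 reduce to classical properties of completion [8, 10, 15]. Completion for Horn clauses is studied in [6]. To our knowledge, the extension to all minimal models of non-Horn clauses, with an exact termination criterion, is new.

Superposition restricted to maximal literals is refutationally complete for first-order clauses [2], also modulo associativity [17] and modulo associativity and commutativity [3]. Theorem 15 uses that technique. Example 2 shows that the restriction loses the consequences needed for the non-Horn word problem. Provers based on splitting, such as AVATAR [19], saturate individual cases instead. Janota, Rawson and Schulz [9] read saturated sets of first-order unit equations as explicit models and ask for extensions to richer clauses. Lemmas 9 and 10 give one for clauses over strings.

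Without equality, hyperresolution generates the positive consequences of a disjunctive program and thereby determines its minimal models; see [18]. The clauses $C_e\vee e$ in Lemma 9 are the analogue of the supporting clauses familiar from that setting. Echenim and Peltier [7] obtain deductive completeness for superposition over a given finite set of ground terms, using additional inference rules. Here the strings in the consequences are not restricted.

Covering is a variant of connectedness [20] and of the proof orderings in [1]. Lemma 4(iv) is an instance of the principle that a canonical presentation consists of the non-redundant consequences [4]. The new ingredient is the use of closed sets as interpretations of disjunctions, which lets minimality supply the premises for every critical pair.

## 8 Conclusion

This paper has strengthened refutational completeness for clauses over strings to the completion of all minimal models, using three inference rules and any total reduction ordering. On finite inputs, fair economical derivations halt exactly when the canonical systems of these models are finite. For the length-lexicographic ordering, a finite saturated set decides its positive consequences in polynomial space.

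The termination theorem relies on the test $S_j\vdash C$, which may examine exponentially many cases. We do not know whether contraction rules that are checkable in polynomial time can achieve the same termination behaviour.
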